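# A PHASE I – PHASE II METHOD OF FEASIBLE DIRECTIONS WITH OPTIMAL LINEAR RATE FOR STRONGLY CONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider semi-infinite problems which have a strictly feasible point and whose cost and constraint Hessians lie between $cI$ and $CI$, with $0<c<C$ and $\kappa=C/c$. The convergence ratio proved by Polak and He for these problems exceeds $1-1/\kappa$ and deteriorates as the Lagrange multipliers grow. We construct a method which, given $c$ and $C$, has the rate
$$\rho(\kappa)=\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1},$$
whatever the multipliers. After a phase I of explicitly bounded length, it evaluates the functions only at strictly feasible points. Its cost error after $k$ further iterations is at most $\rho^k e^{O(\sqrt k)}$, uniformly in the dimension. If some constraint has a nonzero multiplier, the ratio of successive errors tends to $\rho$. No deterministic first order method has a smaller dimension-free rate, even if it may leave the feasible set. A second method, which does use infeasible trial points, needs no constants and attains the optimal rate for smooth convex problems with a strictly feasible point, when the multiplier-weighted sum of their strong convexity constants is positive.

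**KEY WORDS:** semi-infinite optimization, feasible directions, acceleration, optimal rate of convergence.

## 1. INTRODUCTION

Phase I – phase II methods of feasible directions start from an arbitrary point and address the problem
$$\min\{\psi^0(x)\mid \psi^j(x)\le 0,\ j=1,\dots,m\},\qquad \psi^j(x)=\max_{y\in Y_j}\phi^j(x,y).\tag{1.1}$$
They developed from the method of centers in [Pir.1] and the combined methods in [Pol.2]; see also [Wie.1]. In [Pol.1], Polak and He analyzed such a method, assuming that a strictly feasible point exists and that $cI\preceq\nabla_x^2\phi^j\preceq CI$, with $0<c<1<C$. Their Theorem 4.1 bounds the asymptotic ratio of successive cost errors by
$$1-\underline\mu^0\alpha\beta/\kappa .\tag{1.2}$$
Here $\alpha,\beta\in(0,1)$ are step size parameters, and $\underline\mu^0$ is the least weight of the cost in a normalized multiplier vector. The theorem guarantees feasibility in finitely many iterations if a steering parameter exceeds the unknown number $\kappa/(\underline\mu^0\alpha\beta)$.

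Accelerated methods have since improved the order of the bound. For finitely many constraints, the scheme in [Nes.1, Section 2.3] reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\ln\kappa\,\ln(1/\varepsilon))$ iterations. The bound $O(\sqrt\kappa\ln(1/\varepsilon))$, for a condition number formed with the multipliers, was obtained in [Zha.1] and extended in [Zol.1]. The need to know the constants was removed in [Lin.2]. These bounds leave the leading constant undetermined, and they concern approximately feasible points. The best possible rate for the squared distance to the solution is known in the unconstrained case [Tay.1, Dro.1] and for proximal methods [Upa.1]. It is $(1-\kappa^{-1/2})^2$.

In this paper we determine the best possible rate for (1.1), and attain it from inside the feasible set. We measure work in *evaluations*. An evaluation at $p$ returns $\phi^j(p,y)$ and $\nabla_x\phi^j(p,y)$ for all $j$ and $y$, which is the information used for one search direction in [Pol.1]. As there, convex subproblems formed from this information are solved exactly. We obtain three results.

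First, under the assumptions of [Pol.1] and with $c,C$ known, Algorithm 3.1 has the rate $\rho(\kappa)$ given in the abstract. It always becomes feasible in finitely many iterations, and all its phase II evaluations are at strictly feasible points (Theorem 4.1). If $\underline\mu^0<1$, its cost converges Q-linearly with ratio $\rho(\kappa)$ (Theorem 4.2). For example, with $\kappa=100$, $\underline\mu^0=0.1$ and $\alpha=\beta=0.9$, the ratio (1.2) is about $0.9992$, while $\rho(\kappa)\approx0.868$.

Second, if infeasible trial points are allowed, the constants need not be known, and the individual functions need only be smooth and convex. The rate is then $\rho(\kappa_\mu)$, where $\kappa_\mu$ is the ratio of the multiplier-weighted Hessian bounds, assumed finite (Theorem 5.1).

Third, no deterministic method improves either rate uniformly in the dimension (Theorem 6.1).

Several ingredients are borrowed. The three-sequence accelerated step is of the kind used in [Aus.1]. Its parameter and the number $\rho(\kappa)$ occur in [Ush.1], as an upper bound for proximal gradient methods. Our quadratic minorants follow [Nes.1, Dru.1], and root finding on a cost level is used in [Nes.1, Lin.1, Den.1]. Section 5 uses the moving balls subproblem of [Aus.2] and a guess-and-check strategy related to that of [Lin.2]. Section 6 uses a resisting oracle in the sense of [Nem.1]. The main new device is a rule which lowers the cost level at every iteration while preserving both the momentum and feasibility.

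## 2. PRELIMINARY RESULTS

Throughout, $m\ge1$, the sets $Y_j$ are compact, $\phi^j$ and $\nabla_x\phi^j$ are continuous, and each $\phi^j(\cdot,y)$ is twice continuously differentiable on $\mathbb R^n$. Let $\psi=\max_{j\ge1}\psi^j$, $\psi_+=\max\{\psi,0\}$ and $X=\{x\mid\psi(x)\le0\}$.

A *multiplier vector* at a solution $x^*$ is a vector $\mu=(\mu^0,\dots,\mu^m)$ in the unit simplex such that $x^*$ minimizes $\sum_j\mu^j\psi^j$ and $\sum_{j\ge1}\mu^j\psi^j(x^*)=0$.

**Assumption 2.1:**

(i) There are constants $0\le c_j\le C_j$ such that $c_jI\preceq\nabla^2_x\phi^j(x,y)\preceq C_jI$ for all $x,y,j$.

(ii) $\psi$ takes a negative value.

(iii) There are a solution $x^*$ and a multiplier vector $\mu$ with $c_\mu\triangleq\sum_j\mu^jc_j>0$. ■

By (ii), $\mu^0>0$. We write $t^*=\psi^0(x^*)$, $C_\mu=\sum_j\mu^jC_j$ and $\kappa_\mu=C_\mu/c_\mu$. For a *level* $s$ and $\nu\in[0,1]$, let
$$F_s(u)=\max\{\psi^0(u)-s,\ \psi(u)\},\qquad \mathcal L_{\nu,s}(u)=\nu(\psi^0(u)-s)+(1-\nu)\psi(u).\tag{2.1}$$
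Thus $\mathcal L_{\nu,s}\le F_s$. We allow $s=+\infty$, with $F_\infty=\mathcal L_{0,\infty}=\psi$.

**Lemma 2.1:** Under Assumption 2.1, for every multiplier vector $\mu$ and every $u$,
$$\tfrac12c_\mu\|u-x^*\|^2\le\mathcal L_{\mu^0,t^*}(u)\le F_{t^*}(u).\tag{2.2}$$

**Proof:** The function $\sum_j\mu^j\psi^j$ is $c_\mu$-strongly convex and attains its minimum $\mu^0t^*$ at $x^*$. Also $\psi^j\le\psi$ for $j\ge1$. ■

An evaluation at $p$ determines the convex functions
$$\ell^j_p(u)=\max_{y\in Y_j}\{\phi^j(p,y)+\langle\nabla_x\phi^j(p,y),u-p\rangle\},\qquad \ell_p=\max_{j\ge1}\ell^j_p .$$
In Sections 3 and 4 we work under the curvature and feasibility hypotheses of [Pol.1].

**Assumption 2.2:** Parts (i) and (ii) of Assumption 2.1 hold with $c_j=c$ and $C_j=C$ for all $j$, where $0<c<C$. ■

Part (iii) then holds automatically, and $X$ is compact. We define
$$\sigma=-\min\psi>0,\qquad \chi=1+\sigma^{-1}\max_{x\in X}(\psi^0(x)-t^*).$$
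Let $L=C-c$, $\rho=\rho(C/c)$ and $\tau=1-\rho=2/(1+\sqrt{2\kappa-1})$. Direct substitution gives
$$L\tau^2=2c\rho.\tag{2.3}$$
Our model of $F_s$ at $p$ is
$$\hat F_{p,s}(u)=\max\{\ell^0_p(u)-s,\ \ell_p(u)\}+\tfrac c2\|u-p\|^2 .$$

**Lemma 2.2:** Under Assumption 2.2, for all $p,s,u$,
$$\hat F_{p,s}(u)\le F_s(u)\le\hat F_{p,s}(u)+\tfrac L2\|u-p\|^2,\tag{2.4a}$$
$$\psi(p)-\min\hat F_{p,\infty}\le\kappa(\psi(p)+\sigma).\tag{2.4b}$$

**Proof:** Taylor's formula gives (2.4a). Let $p+h$ minimize $\hat F_{p,\infty}$. Since $\ell_p$ is convex and $\ell_p(p)=\psi(p)$,
$$-\sigma\le\psi(p+h/\kappa)\le\ell_p(p+h/\kappa)+\tfrac{c}{2\kappa}\|h\|^2\le\psi(p)+\kappa^{-1}\big(\hat F_{p,\infty}(p+h)-\psi(p)\big).$$
This is (2.4b). ■

## 3. THE ALGORITHM

At a feasible point $x$, the method of [Pol.1] obtains a direction from the optimality function
$$\theta(x)=\min_u\big\{\max\{\ell^0_x(u)-\psi^0(x),\ \ell_x(u)\}+\tfrac12\|u-x\|^2\big\}\tag{3.1}$$
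and takes an Armijo step on $F_s$ with $s=\psi^0(x)$. Tying the level to the current cost is what produces the factor $\underline\mu^0$ in (1.2).

In the algorithm below, the level $s_i$ is a separate variable. The number $\Psi_i$ is an upper bound on $F_{s_i}(x_i)$, and $V_i$ is a feasibility margin which makes allowance for the momentum.

**Algorithm 3.1 (Accelerated Phase I – Phase II Method):**

*Parameters:* $c$, $C$, and a steering sequence $\frac12\ge\gamma_0\ge\gamma_1\ge\dots>0$.

*Data:* $x^{\rm in}\in\mathbb R^n$.

*Step 0:* Begin phase I with $i=0$, $x_0=z_0=x^{\rm in}$, $\Psi_0=\psi(x^{\rm in})$ and $s_0=+\infty$. Set $G=\psi_+(x^{\rm in})-\min\hat F_{x^{\rm in},\infty}$.

*Step 1:* Set $V_i=-\Psi_i-c\|z_i-x_i\|^2$. If the algorithm is in phase I and $V_i\ge5G\rho^i$, begin phase II: evaluate at $x_i$, set $s_i=\psi^0(x_i)-\Psi_i$, and renumber the current iteration as $i=0$.

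*Step 2:* Evaluate at $p_i=\rho x_i+\tau z_i$. Let $(z_{i+1},d_i)$ solve
$$\min_{u\in\mathbb R^n,\ d>0}\Big\{\hat F_{p_i,s_i-d}(u)+\tfrac{L\tau}2\|u-z_i\|^2-(1-\gamma_i)V_i\ln d\Big\}.\tag{3.2}$$
In phase I, omit the logarithm, minimize over $u$ only, and put $d_i=0$.

*Step 3:* With $f_i=\hat F_{p_i,s_i-d_i}(z_{i+1})$, set
$$x_{i+1}=\rho x_i+\tau z_{i+1},\qquad s_{i+1}=s_i-\tau d_i,\tag{3.3a}$$
$$\Psi_{i+1}=\rho\Psi_i+\tau f_i-\tfrac c2\rho\tau\|z_{i+1}-x_i\|^2+c\rho\|z_{i+1}-z_i\|^2 .\tag{3.3b}$$
Increase $i$ by one and return to Step 1. ■

Each iteration uses one evaluation, and the change of phase uses one more.

When discussing a single iteration we drop the index and mark the next one by $+$. We put $a=z-x$ and $v=z^+-x$, so that
$$p=x+\tau a,\quad z^+-z=v-a,\quad x^+=x+\tau v,\quad a^+=\rho v,\quad p^+=x+(1-\rho^2)v .$$

**Lemma 3.1:** Let Assumption 2.2 hold. Suppose that $F_s(x)\le\Psi$ and, in phase II, that $V>0$.

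(i) Step 2 has a unique solution. There is a $\lambda\in[0,1]$, with $\lambda=0$ in phase I and $\lambda d=(1-\gamma)V$ in phase II, such that for all $u$,
$$q(u)\triangleq f-L\tau\langle v-a,u-z^+\rangle+\tfrac c2\|u-z^+\|^2\le\mathcal L_{\lambda,s-d}(u).\tag{3.4}$$

(ii) We have
$$F_{s^+}(x^+)\le\Psi^+,\qquad V^+\ge V-\tau\lambda d,\qquad F_{s-(1-\rho^2)d}(p^+)\le-V^++\rho\tau\lambda d.\tag{3.5}$$

**Proof:** (i) The objective in Step 2 is strictly convex and has compact sublevel sets. The subdifferential rule for a maximum gives a $\lambda\in[0,1]$, equal to zero in phase I, for which the function
$$\lambda(\ell^0_p(u)-s+d)+(1-\lambda)\ell_p(u)+\tfrac c2\|u-p\|^2$$
has the value $f$ and the subgradient $-L\tau(v-a)$ at $u=z^+$. In phase II, stationarity in $d$ gives $\lambda=(1-\gamma)V/d$. The displayed function is $c$-strongly convex and lies below $\mathcal L_{\lambda,s-d}$, which proves (3.4).

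(ii) The function $\hat F_{p,s}(u)-\frac c2\|u\|^2$ is jointly convex in $(s,u)$. Hence, by (2.4a), for $b\in[0,1]$,
$$F_{s-bd}(x+bv)\le U(b)\triangleq(1-b)\Psi+bf-\tfrac c2b(1-b)\|v\|^2+\tfrac L2\|bv-\tau a\|^2 .$$
By (2.3), $U(\tau)=\Psi^+$, which gives the first inequality. Also $U(0)=\Psi+c\rho\|a\|^2\le-V$.

Setting $u=x$ in (3.4) and using $\mathcal L_{\lambda,s-d}(x)\le\Psi+\lambda d$, we find that
$$f-\Psi\le\lambda d-L\tau\langle v-a,v\rangle-\tfrac c2\|v\|^2 .$$
Therefore, on $[0,1]$,
$$U'(b)=f-\Psi-\tfrac c2(1-2b)\|v\|^2+L\langle bv-\tau a,v\rangle\le\lambda d+L(b-\tau)\|v\|^2 .$$
Integration over $[0,\tau]$ and over $[\tau,\tau+\rho\tau]=[\tau,1-\rho^2]$ yields
$$\Psi^+\le-V+\tau\lambda d-c\rho\|v\|^2,\qquad U(1-\rho^2)\le\Psi^++\rho\tau\lambda d+c\rho^3\|v\|^2 .$$
Since $-V^+=\Psi^++c\rho^2\|v\|^2$, the other two inequalities follow. ■

From now on, $r_i\triangleq\rho+\tau\gamma_i=1-\tau(1-\gamma_i)$.

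**Theorem 3.1:** Under Assumption 2.2, Algorithm 3.1 is well defined, and $F_{s_i}(x_i)\le\Psi_i$ at every iteration.

(i) Up to and including the change of phase, $\max\{\psi(x_i),\psi(p_i)\}\le-V_i\le\psi(x^{\rm in})$.

(ii) In phase II, all $x_i$ and $p_i$ are strictly feasible, $V_{i+1}\ge r_iV_i>0$, and
$$F_{s_i-(1-\rho^2)d_i}(p_{i+1})\le-\big[1-(1-\rho^2)(1-\gamma_i)\big]V_i<0.\tag{3.6}$$

**Proof:** Part (i) follows by induction from (3.5) with $\lambda=0$. Since $G\ge\sigma>0$, phase II begins with $V>0$, and the level chosen in Step 1 preserves $F_s(x)\le\Psi$. Part (ii) now follows by induction from (3.5) with $\lambda d=(1-\gamma)V$. ■

## 4. RATE OF CONVERGENCE AND STEERING

Assumption 2.2 is in force throughout this section. We call a pair $(\nu,g)\in[0,1]\times\mathbb R$ a *certificate on a set* $S$, at a given iteration, if
$$\Psi-c\|a\|^2-g+\tfrac c2\|u-z-a\|^2\le\mathcal L_{\nu,s}(u)\qquad\forall u\in S.\tag{4.1}$$
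In phase I we require $\nu=0$. Certificates are used only in the analysis.

**Lemma 4.1:** Let $(\nu,g)$ be a certificate on $S$.

(i) After Steps 2 and 3, a certificate on $S$ is given by
$$\nu^+=\rho\nu+\tau\lambda,\qquad g^+=\rho g+\rho\tau(\lambda-\nu)d.\tag{4.2}$$

(ii) If $x\in S$, then $g\ge c\|a\|^2$ and
$$\mathcal L_{\nu,s}(u)\ge-V-3g\qquad\forall u\in S.\tag{4.3}$$

**Proof:** (i) Let $T=\tau f+\frac{c\rho}2(\|v-2a\|^2-\rho\|v\|^2)$. We have the three identities
$$\tfrac{c\rho}2\|u-z-a\|^2+\tau q(u)=T+\tfrac c2\|u-z^+-a^+\|^2,$$
$$\Psi^+-c\|a^+\|^2=\rho(\Psi-c\|a\|^2)+T,$$
$$\rho\mathcal L_{\nu,s}+\tau\mathcal L_{\lambda,s-d}=\mathcal L_{\nu^+,s^+}+\rho\tau(\lambda-\nu)d .$$
For the first, substitute $u-z-a=(u-z^+)+(v-2a)$ and use (2.3). The second follows from (3.3b) and $2\|a\|^2+2\|v-a\|^2=\|v-2a\|^2+\|v\|^2$. The third follows from (3.3a). Adding $\rho$ times (4.1) to $\tau$ times (3.4) now gives the claim.

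(ii) At $u=x$, the left side of (4.1) equals $\Psi+c\|a\|^2-g$, and the right side is at most $\Psi$. Hence $g\ge c\|a\|^2$. For any $u$, the left side is at least $-V-2c\|a\|^2-g\ge-V-3g$. ■

**Lemma 4.2:** Up to and including the change of phase, $(0,5G\rho^i)$ is a certificate, for the level $+\infty$, on $S=\{u\mid\psi(u)\le\psi_+(x^{\rm in})\}$. Moreover,
$$\psi(p_i)+\sigma\le\sigma-V_i\le15G\rho^i,\qquad G\le\kappa(\psi_+(x^{\rm in})+\sigma).\tag{4.4}$$

**Proof:** Let $\bar x$ minimize $\psi$. For $u\in S$ we have $\frac c2\|u-\bar x\|^2\le\psi_+(x^{\rm in})+\sigma\le G$. Since $x^{\rm in}\in S$, it follows that $\frac c2\|u-x^{\rm in}\|^2\le4G$. Also $\psi(x^{\rm in})-G\le\psi(u)$. Thus $(0,5G)$ is a certificate at $i=0$, and Lemma 4.1(i) gives the first claim.

By Theorem 3.1(i), $x_i\in S$ and $\psi(p_i)\le-V_i$. We obtain (4.4) from (4.3) at $u=\bar x$ and from (2.4b). ■

This proof remains valid if $\sigma=0$, and if the test in Step 1 is suppressed so that phase I continues indefinitely. We shall use this in Section 5.

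In phase II, let $D_i=s_i-t^*$. Since $x_i$ is feasible, $0<V_i\le s_i-\psi^0(x_i)\le D_i$. The next lemma exhibits a bounded monotone quantity, which limits the total effect of the fluctuations in $\lambda_i$.

**Lemma 4.3:** In phase II there are certificates $(\nu_i,g_i)$ on $X$, related by (4.2), with $\nu_i>0$ and with the following properties. Let
$$e_i=\frac{g_i}{V_i}\ge0,\qquad\omega_i=\frac{\nu_i}{\lambda_i},\qquad\Pi_i=\ln\nu_i-\frac{e_i}{1-\gamma_i}\le0,\qquad\Gamma=4+\ln(4\chi).$$
Then $D_0\le\chi\sigma$, $e_0\le2$, $\Pi_0\ge-\Gamma$, and
$$\nu_iD_i\le(1+3e_i)V_i,\tag{4.5a}$$
$$\ln(\nu_{i+1}/\nu_i)\ge-\tau\ln\omega_i,\tag{4.5b}$$
$$\Pi_{i+1}-\Pi_i\ge\frac{\tau\gamma_i}\rho e_{i+1}+\tau(\omega_i-1-\ln\omega_i)\ge0.\tag{4.5c}$$

**Proof:** At the change of phase, Lemma 4.2 and the test in Step 1 provide a certificate $(0,g)$ with $g\le V_0$ and $\sigma\le V_0+3g\le4V_0$. Since $\Psi_0\ge-\sigma$, we have $D_0=\psi^0(x_0)-t^*-\Psi_0\le\chi\sigma$.

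Put $\nu_0=V_0/D_0\in[1/(4\chi),1]$ and $g_0=g+V_0$. For $u\in X$,
$$\mathcal L_{\nu_0,s_0}(u)\ge-\nu_0D_0+\psi(u)=\psi(u)-V_0 .$$
Hence $(\nu_0,g_0)$ is a certificate on $X$ for the new level, with $e_0\le2$ and $\Pi_0\ge-\Gamma$. Define the later certificates by (4.2).

Lemma 4.1(ii) gives $e_i\ge0$ and, with $u=x^*$, (4.5a). Inequality (4.5b) follows from the concavity of the logarithm.

Since $\lambda_id_i=(1-\gamma_i)V_i$, (4.2) reads $g_{i+1}=\rho V_i[e_i+\tau(1-\gamma_i)(1-\omega_i)]$. Using $V_{i+1}\ge r_iV_i$ and $\gamma_{i+1}\le\gamma_i$, we get
$$\frac{e_{i+1}}{1-\gamma_{i+1}}+\frac{\tau\gamma_i}\rho e_{i+1}\le\frac{r_ie_{i+1}}{\rho(1-\gamma_i)}\le\frac{e_i}{1-\gamma_i}+\tau(1-\omega_i).$$
Together with (4.5b), this proves (4.5c). ■

**Theorem 4.1:** Suppose that Assumption 2.2 holds. For every starting point and every steering sequence, Algorithm 3.1 has the following properties.

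(i) Phase I ends after at most
$$\left\lceil\frac{\ln\big(20\kappa(1+\psi_+(x^{\rm in})/\sigma)\big)}{\ln(1/\rho)}\right\rceil\tag{4.6}$$
evaluations. All later evaluations are at strictly feasible points. If $x^{\rm in}$ is feasible, every evaluation is at a feasible point.

(ii) In phase II, for all $k\ge1$,
$$\tfrac c2\|p_k-x^*\|^2\le\psi^0(p_k)-t^*\le D_k\le\chi\sigma\exp\Big(\frac{28+4\ln\chi}{\gamma_k}\Big)\prod_{i=0}^{k-1}(\rho+\tau\gamma_i).\tag{4.7}$$

**Proof:** (i) By (4.4), the test in Step 1 succeeds as soon as $20G\rho^i\le\sigma$, if not earlier. This gives (4.6). The rest follows from Theorem 3.1.

(ii) The first inequality follows from (2.2). The second follows from (3.6), because $1-\rho^2\ge\tau$. For the third, (4.5a) gives
$$\frac{D_{i+1}}{D_i}=1-\frac{\tau(1-\gamma_i)V_i}{\lambda_iD_i}\le1-\tau(1-\gamma_i)\frac{\omega_i}{1+3e_i}.$$
Since $b\ge1+\ln b$ for $b>0$, we have $\omega_i/(1+3e_i)\ge1+\ln\omega_i-3e_i$. By (4.5b), therefore,
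$$\frac{D_{i+1}}{D_i}\le r_i+(1-\gamma_i)\ln\frac{\nu_{i+1}}{\nu_i}+3\tau e_i\le r_i\exp\Big(w_i\ln\frac{\nu_{i+1}}{\nu_i}+\frac{3\tau e_i}{r_i}\Big),\tag{4.8}$$
where $w_i=(1-\gamma_i)/r_i$.

The $w_i$ are nondecreasing, and $w_i\le1/\gamma_i$ because $r_i\ge\gamma_i$. By (4.5c), $-\Gamma\le\Pi_i\le\ln\nu_i\le0$. Summation by parts, with $w_{-1}=0$, gives
$$\sum_{i<k}w_i\ln\frac{\nu_{i+1}}{\nu_i}=\sum_{i<k}(w_i-w_{i-1})\ln\frac{\nu_k}{\nu_i}\le\frac\Gamma{\gamma_k}.$$
Summing (4.5c) gives $\sum_i\tau\gamma_ie_{i+1}/\rho\le\Gamma$. Since $e_0\le2$ and $r_i\ge\max\{\rho,\gamma_i\}$,
$$\sum_{i<k}\frac{3\tau e_i}{r_i}\le\frac{6+3\Gamma}{\gamma_k}.$$
Multiply the inequalities (4.8), and note that $6+4\Gamma\le28+4\ln\chi$. ■

The steering sequence thus trades the constant in (4.7) against the ratio.

**Corollary 4.1:** Suppose that Assumption 2.2 holds.

(i) If $\gamma_i=\frac12(1+\tau i)^{-1/2}$, then in phase II, for $k\ge1$,
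$$\psi^0(p_k)-t^*\le\chi\sigma\,\rho^k\exp\big\{(56+8\ln\chi+\rho^{-1})\sqrt{1+\tau k}\big\}.\tag{4.9}$$

(ii) If $\gamma_i=\frac12$ for all $i$, a feasible point with cost error at most $\varepsilon$ is found in
$$O\Big(\sqrt\kappa\,\ln\big[2\kappa\chi\,(1+\psi_+(x^{\rm in})/\sigma)(1+\sigma/\varepsilon)\big]\Big)$$
evaluations, with an absolute implied constant.

**Proof:** For (i), use $r_i\le\rho\exp(\tau\gamma_i/\rho)$ and the integral comparison $\tau\sum_{i<k}\gamma_i\le\sqrt{1+\tau k}$. For (ii), use $r_i=1-\tau/2$ and $\tau\ge\kappa^{-1/2}$. ■

We now obtain the counterpart of (1.2). The extra hypothesis in its second assertion holds whenever $x^*$ is not the unconstrained minimizer of the cost.

**Theorem 4.2:** Suppose that Assumption 2.2 holds and that $\sum_i\gamma_i=\infty$. Let $\gamma_\infty=\lim\gamma_i$. Then $D_{i+1}/D_i\to\rho+\tau\gamma_\infty$. If some multiplier vector has $\mu^0<1$, then also
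$$\lim_{i\to\infty}\frac{\psi^0(p_{i+1})-t^*}{\psi^0(p_i)-t^*}=\rho+\tau\gamma_\infty.\tag{4.10}$$
For the steering sequence in Corollary 4.1(i), these limits equal $\rho$.

**Proof:** By (4.5c), $\Pi_i$ increases to a limit $\ln\bar\nu$ with $\bar\nu\in(0,1]$. Moreover $\omega_i\to1$ and $\sum_i\gamma_ie_{i+1}<\infty$. Hence $e_i\to0$ and $\nu_i\to\bar\nu$ along a subsequence. Also $V_i\to0$, because $V_i\le2d_i$ and $\tau\sum_id_i\le D_0$.

By (4.3), $\mathcal L_{\nu_i,t^*}\ge\mathcal L_{\nu_i,s_i}\ge-(1+3e_i)V_i$ on $X$. Passing to the limit along the subsequence gives $\mathcal L_{\bar\nu,t^*}\ge0$ on $X$. This function is $c$-strongly convex and is nonpositive at $x^*$, so
$$\mathcal L_{\bar\nu,t^*}(u)\ge\tfrac c2\|u-x^*\|^2\qquad\forall u\in X.\tag{4.11}$$
At $u=x_i=z_i-a_i$ we obtain
$$\tfrac c2\|z_i-a_i-x^*\|^2\le\Psi_i+\bar\nu D_i.\tag{4.12}$$
In particular, $V_i\le\bar\nu D_i$. Add (4.12) to (4.1) at $u=x^*$, where the right side is at most $-\nu_iD_i$. The parallelogram law gives
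$$c\|z_i-x^*\|^2\le g_i+(\bar\nu-\nu_i)D_i .$$
Thus $\nu_i\le\bar\nu+e_iV_i/D_i\le\bar\nu(1+e_i)$, and consequently
$$e_i-\ln(1+e_i)\le\ln\bar\nu-\Pi_i\to0 .$$
Therefore $e_i\to0$ along the whole sequence, and $\nu_i$ and $\lambda_i$ tend to $\bar\nu$. By (4.5a) and $V_i\le\bar\nu D_i$, we have $V_i/D_i\to\bar\nu$. Hence $d_i/D_i\to1-\gamma_\infty$, which proves the first assertion.

For any multiplier vector, (2.2) at $x_i$ gives $V_i\le\mu^0D_i$. Under the extra hypothesis it follows that $\bar\nu<1$. Let $V_i'=[1-(1-\rho^2)(1-\gamma_i)]V_i$. From (3.6), and from (4.11) at $p_{i+1}$,
$$\frac{1-\bar\nu}{\bar\nu}V_i'\le\psi^0(p_{i+1})-t^*\le D_i-(1-\rho^2)d_i-V_i' .$$
After division by $D_i$, both bounds tend to $(1-\bar\nu)[1-(1-\rho^2)(1-\gamma_\infty)]>0$. This proves (4.10). ■

## 5. UNKNOWN AND UNEQUAL CURVATURE BOUNDS

We return to Assumption 2.1, which admits affine constraints. The method in this section serves to establish a rate and is not proposed for practical use.

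Fix constants $c_j,C_j$, a vector $\mu$ in the unit simplex with $\mu^0>0$ and $0<c_\mu<C_\mu$, and a number $B\ge1$. Let $\mathcal P(\mu,B)$ consist of all problems and starting points, in all dimensions, which satisfy Assumption 2.1 with these data, satisfy $F_{t^*}(x^{\rm in})\le B$, and admit a point $\bar x$ with
$$\psi(\bar x)\le-1/B,\qquad\psi^0(\bar x)-t^*\le B,\qquad\|\bar x-x^*\|\le B.$$
Write $\Delta(x)=\psi^0(x)-t^*$. We restore feasibility by means of the subproblem
$$\min_u\big\{\ell^0_p(u)+\tfrac{\bar C}2\|u-p\|^2\ \big|\ \ell_p(u)+\tfrac{\bar C}2\|u-p\|^2\le0\big\}.\tag{5.1}$$

**Lemma 5.1:** Let $\bar C\ge\max\{1,C_0,\dots,C_m\}$. There is a $K\ge1$ such that the following hold throughout $\mathcal P(\mu,B)$.

(i) If $\|p-x^*\|^2\le1/K$, then (5.1) has a solution $w$, with $w\in X$ and $\Delta(w)\le K\|p-x^*\|^2$.

(ii) If $x\in X$ and $\Delta(x)\le1$, then $\Delta(x)/K\le-\theta(x)\le K\Delta(x)$.

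**Proof:** For $b\in[0,1]$, let $u_b=x^*+b(\bar x-x^*)$. By convexity, $\psi(u_b)\le-b/B$ and $\Delta(u_b)\le bB$.

(i) The functions in (5.1) majorize $\psi^0$ and $\psi$, and exceed them by at most $\frac{\bar C}2\|u-p\|^2$. Take $b=2\bar CB\|p-x^*\|^2$. If $b\le1/(2\bar CB^3)$, then
$$\tfrac{\bar C}2\|u_b-p\|^2\le\bar C\|p-x^*\|^2+\bar Cb^2B^2\le b/B .$$
So $u_b$ is feasible in (5.1), with value at most $t^*+2bB$.

(ii) Let $\Delta=\Delta(x)$, $s=\psi^0(x)$ and $T=\max\{\ell^0_x-s,\ell_x\}$. Then $T$ is convex and $T(x)=0$. If $x+h$ solves (3.1), then
$$-\Delta\le F_s(x+h/\bar C)\le T(x+h/\bar C)+\|h\|^2/(2\bar C)\le\theta(x)/\bar C,$$
which gives the upper bound.

For the lower bound, take $b=\Delta/(2B)$. Then $T(u_b)\le-\Delta/(2B^2)$. By (2.2), $\|u_b-x\|^2\le K_1\Delta$ with $K_1=1+4/c_\mu$. Substituting $u=x+(u_b-x)/(2K_1B^2)$ in (3.1) gives $\theta(x)\le-\Delta/(8K_1B^4)$. ■

A *guess* is a list of rational numbers $0\le\Lambda^j_-\le\Lambda^j_+$ $(j=1,\dots,m)$, $0<\hat c<\hat C$, $\bar C\ge1$ and $\hat r\in(0,1)$. It defines the penalty function
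$$P=\psi^0+\sum_{j=1}^m\max\{\Lambda^j_-\psi^j,\ \Lambda^j_+\psi^j\}.$$
This is the maximum of the functions $\phi^0(\cdot,y_0)+\sum_{j\ge1}\Lambda^j\phi^j(\cdot,y_j)$ over $y_j\in Y_j$ and $\Lambda^j\in\{\Lambda^j_-,\Lambda^j_+\}$. One evaluation of (1.1) therefore supplies one evaluation of $P$.

A *trial of length $k$ from $x$* runs phase I of Algorithm 3.1 from $x$, with the constants $\hat c,\hat C$, with $P-P(x)$ in place of $\psi$, and with the test in Step 1 suppressed. It then solves (5.1) at $p=p_k$ and evaluates at the solution. The trial returns this solution if it exists and is feasible. It uses at most $k+2$ evaluations.

**Algorithm 5.1:**

*Data:* $x^{\rm in}$, and a fixed enumeration of all guesses.

*Step 0:* Set $k=1$. There is no incumbent point yet.

*Step 1:* Form the list of the first $k$ guesses, and run a trial of length $k$ from $x^{\rm in}$ for each. Let the incumbent $w$ be a point of least cost among the returned points and the previous incumbent. If there is none, go to Step 3.

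*Step 2:* Repeat the following $k^2$ times, or until the list is empty. Run a trial of length $k$ from $w$, using a listed guess with least $\hat r$. If it returns $w'$ with $\psi^0(w')\le\psi^0(w)$ and $|\theta(w')|\le\hat r^k|\theta(w)|$, replace $w$ by $w'$. Otherwise delete the guess from the list.

*Step 3:* Increase $k$ by one and return to Step 1. ■

**Theorem 5.1:** For every class $\mathcal P(\mu,B)$ and every $r\in(\rho(\kappa_\mu),1)$, there is an $N_0$ with the following property. On every problem in the class, after any $N\ge N_0$ evaluations, Algorithm 5.1 has a feasible incumbent $w$ with $\psi^0(w)-t^*\le r^N$.

**Proof:** By continuity of $\rho(\cdot)$, there is a guess with $\bar C\ge\max_jC_j$ and
$$\Lambda^j_-\le\frac{\mu^j}{\mu^0}\le\Lambda^j_+,\qquad\hat c\le c_0+\sum_{j\ge1}\Lambda^j_-c_j,\qquad\hat C\ge C_0+\sum_{j\ge1}\Lambda^j_+C_j,$$
for which $\hat\rho\triangleq\rho(\hat C/\hat c)<\hat r<r$. For this guess, $P\ge\sum_j\mu^j\psi^j/\mu^0\ge t^*$ everywhere, and $P\le\psi^0$ on $X$. Hence $x^*$ minimizes $P$, with value $t^*$. By (4.4), a trial from $x$ satisfies
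$$\tfrac{\hat c}2\|p_k-x^*\|^2\le P(p_k)-t^*\le15(\hat C/\hat c)\hat\rho^k(P(x)-t^*).$$
Here $P(x^{\rm in})-t^*\le B(1+\sum_j\Lambda^j_+)$, and $P(w)-t^*\le\Delta(w)$ for $w\in X$.

By Lemma 5.1 and $\hat\rho<\hat r$, there is a $k_0$, common to the whole class, such that for $k\ge k_0$:

- this guess is listed in Step 1;
- its trial from $x^{\rm in}$ returns a point with $\Delta\le1$;
- its trial from any $w\in X$ with $\Delta(w)\le1$ is accepted in Step 2.

At such a stage the guess is never deleted. At least $k^2-k$ trials are therefore accepted, and each multiplies $|\theta|$ by at most $\hat r^k$. By Lemma 5.1(ii), Step 2 multiplies $\Delta$ by at most $K^2\hat r^{k^3-k^2}$.

The cost of the incumbent never increases. Thus, from the end of stage $k$ onward, $\Delta\le\hat r^{(1-o(1))k^4/4}$, uniformly over the class. The first $k+1$ stages use at most $\sum_{l\le k+1}(l+l^2)(l+2)=(1+o(1))k^4/4$ evaluations. Since $\hat r<r$, the theorem follows. ■

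## 6. OPTIMALITY OF THE RATE

A *deterministic first order method* chooses each evaluation point, and the point it finally reports, as an arbitrary function of the preceding answers. It may know all the constants, the multiplier vector and the optimal value.

**Theorem 6.1:** Fix $c_j,C_j,\mu$ as in Section 5, fix $R,\sigma>0$, and let $\rho=\rho(\kappa_\mu)$. There is a $B$ with the following property. For every $N\ge1$ and every deterministic first order method, there is a problem in $\mathcal P(\mu,B)$, with $Y_j=[0,1]$ and $\|x^{\rm in}-x^*\|=R$, on which the point $w$ reported after $N$ evaluations satisfies
$$\|w-x^*\|^2\ge\rho^NR^2,\qquad F_{t^*}(w)\ge\tfrac12c_\mu\rho^NR^2.\tag{6.1}$$
If $c_j=c$ and $C_j=C$ for all $j$, this problem also satisfies
$$\min\psi=-\sigma,\quad\chi\le1+4/\mu^0,\quad\psi(x^{\rm in})\le\tfrac C2R^2,\quad\psi(w)\ge\tfrac c2\rho^NR^2-\sigma.\tag{6.2}$$

**Proof:** Write $c=c_\mu$, $C=C_\mu$, $L=C-c$ and $\tau=1-\rho$, so that (2.3) holds. We hide one smooth function in a large family, in such a way that each evaluation discloses only one component of its index.

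*(a) The family.* The parameters $r\in(0,\rho)$, $\epsilon\in(0,1)$, $A>0$ and $n'$ will be chosen in this order. Define positive numbers $\xi_i,\beta_i$ by
$$\xi_i^2=A\tau r^{i-1},\quad\beta_i=(c+L\tau)\xi_i\quad(i\le N),\qquad\xi_{N+1}^2=A(1+\rho)r^N,\quad\beta_{N+1}=c\xi_{N+1}.$$
By (2.3), $\beta_i\xi_i=Ac(1+\rho)r^{i-1}$ for all $i\le N+1$.

Let $H_0(t)=L\int_0^t\min\{\max\{b,0\},\tau\}\,db$ and $H(t)=\epsilon^{-1}\int_0^\epsilon H_0(t-b)\,db$. Then $H$ is twice continuously differentiable, $0\le H''\le L$, and
$$H(t)=0\quad(t\le0),\qquad H(t)=L\tau\big(t-\tfrac{\tau+\epsilon}2\big)\quad(t\ge\tau+\epsilon).$$

Take mutually orthogonal spaces $E_1,\dots,E_{N+1}$, with orthonormal bases $e_{i,1},\dots,e_{i,n'}$. In each we shall select a basis vector $e_i=e_{i,k_i}$ and a unit vector $u_i\in E_i$ with $\|u_i-e_i\|=\epsilon$. For $\pi\in\{1,\dots,n'\}^N$, define on $\bigoplus_iE_i$
$$h_\pi(x)=-\beta_1\langle e_1,x\rangle+\sum_{i=1}^N\Big\{-\beta_{i+1}\langle e_{i+1,\pi_i},x\rangle+\mathbf 1_{\{\pi_i=k_{i+1}\}}\,\xi_i^2H\big(\langle u_i,x\rangle/\xi_i\big)\Big\}.\tag{6.3}$$
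The $u_i$ are orthonormal, so $0\preceq\nabla^2h_\pi\preceq LI$. Let $h=\max_\pi h_\pi$, $\pi^*=(k_2,\dots,k_{N+1})$, and
$$\hat x=\sum_{i=1}^{N+1}\xi_ie_i+\frac{L\tau}c\sum_{i=1}^N\xi_i(e_i-u_i).$$

The following limits, as $\epsilon\to0$, are uniform in $n'$ and in the selections. First, $\langle u_i,\hat x\rangle/\xi_i\to1>\tau$. Second, at $\hat x$, the $i$-th term in braces tends to zero if $\pi_i\ne k_{i+1}$. If $\pi_i=k_{i+1}$, it tends to
$$-\beta_{i+1}\xi_{i+1}+L\tau(1-\tau/2)\xi_i^2=Ac(1+\rho)r^{i-1}(\rho-r)>0 .$$
Thus, for small $\epsilon$, we have $h(\hat x)=h_{\pi^*}(\hat x)$ and
$$\nabla h_{\pi^*}(\hat x)=-\sum_{i\le N+1}\beta_ie_i+L\tau\sum_{i\le N}\xi_iu_i=-c\hat x .$$
Consequently $\hat x$ minimizes both $h_{\pi^*}+\frac c2\|\cdot\|^2$ and $h+\frac c2\|\cdot\|^2$.

Letting $\epsilon\to0$ and then $r\to\rho$, we find that
$$\frac{\langle u_{N+1},\hat x\rangle^2}{\|\hat x\|^2}\to\frac{(1+\rho)\rho^N}{1+\rho^{N+1}}>\rho^N.\tag{6.4}$$
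Fix $r$ and $\epsilon$ so that the preceding conclusions hold and this ratio exceeds $\rho^N$. By homogeneity, these conditions do not involve $A$. The numbers $\|\hat x\|$ and $h(\hat x)$ do not depend on $n'$ or on the selections, because $\langle u_i,e_i\rangle=1-\epsilon^2/2$. Choose $A$ so that $\|\hat x\|=R$, and choose $n'\ge2(N+1)/\epsilon^2$.

*(b) The problem.* Adjoin a scalar variable $\zeta$. Let $\bar c=\max_jc_j$ and $b=\sqrt{2\bar c\sigma}$. Put $b_0=b(1-\mu^0)/\mu^0$ and $b_j=-b$ for $j\ge1$, and define
$$\phi^j_\pi(x,\zeta)=\tfrac{c_j}2(\|x\|^2+\zeta^2-R^2)+\tfrac{C_j-c_j}L\big(h_\pi(x)-h(\hat x)\big)+b_j\zeta .$$
Place the indices $\pi$ in lexicographic order at equally spaced points of $[0,1]$, and interpolate linearly in $y$. This preserves the maxima and the Hessian bounds $c_j,C_j$, and adds no information to an evaluation.

All the $\psi^j$ vanish at $x^*=(\hat x,0)$, and
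$$\sum_j\mu^j\psi^j(x,\zeta)=\tfrac c2(\|x\|^2+\zeta^2-R^2)+h(x)-h(\hat x)$$
is minimized there. Hence $x^*$ is the solution, $t^*=0$, and $\mu$ is a multiplier vector.

Take $x^{\rm in}=0$. The function $h_{\pi^*}+\frac c2\|\cdot\|^2$ vanishes at $0$, is minimized at $\hat x$, and has Hessian at most $CI$. Therefore $-h(\hat x)\le\frac12(C+c)R^2$. Since $h(0)=0$, we get $\psi^j(0)\le C_jCR^2/L$. The point $\bar x=(\hat x,b/\bar c)$ satisfies $\psi(\bar x)\le-\sigma$ and $\psi^0(\bar x)\le2\sigma/\mu^0$. So the problem belongs to $\mathcal P(\mu,B)$, with $B$ independent of $N$ and of the method.

*(c) The selections.* Let $x^{(1)},\dots,x^{(N)}$ be the $x$-components of the evaluation points, and let $x^{(N+1)}$ be that of $w$. We select $(k_i,u_i)$ after $x^{(i)}$ has been announced.

The vectors in $E_i$ orthogonal to $x^{(1)},\dots,x^{(i)}$ form a subspace $S_i$ of codimension at most $N+1$. Hence $\sum_k\operatorname{dist}(e_{i,k},S_i)^2\le N+1$, and some $k_i$ has $\operatorname{dist}(e_{i,k_i},S_i)^2\le\epsilon^2/2$. The normalized projection of $e_{i,k_i}$ onto $S_i$ is within $\epsilon$ of $e_{i,k_i}$, while its negative is at distance at least $\sqrt2$. Since $\dim S_i\ge2$, the unit sphere of $S_i$ is connected. It therefore contains a vector $u_i$ at distance exactly $\epsilon$.

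With these selections, $\langle u_l,x^{(i)}\rangle=0$ for all $l\ge i$. The corresponding $H$-terms in (6.3) vanish at $x^{(i)}$, together with their gradients. The $i$-th answer thus depends only on $k_1,\dots,k_i$ and $u_1,\dots,u_{i-1}$, so all the answers agree with the final problem.

Since $u_{N+1}\perp x^{(N+1)}$, (6.4) gives $\|x^{(N+1)}-\hat x\|^2\ge\rho^NR^2$. With (2.2), this proves (6.1).

Finally, suppose that the constants are equal. Then $\psi(0)=-\frac c2R^2-h(\hat x)\le\frac C2R^2$, and
$$\psi(x,\zeta)\ge\tfrac c2\|x-\hat x\|^2+\tfrac c2(\zeta-b/c)^2-\sigma,$$
with equality at $\bar x$. This gives the first and last relations in (6.2), and shows that $\zeta\le2b/c$ on $X$. Hence $\psi^0=\psi+b\zeta/\mu^0\le4\sigma/\mu^0$ on $X$, which bounds $\chi$. ■

**Corollary 6.1:** For a class of problems, let $N(\varepsilon)$ be the least number of evaluations with which a deterministic first order method can guarantee a feasible point of cost error at most $\varepsilon$.

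(i) Fix $0<c<C$, $M\ge\sigma>0$ and $\chi_0\ge5$. Consider the problems, in all dimensions, which satisfy Assumption 2.2 with $\min\psi=-\sigma$, $\chi\le\chi_0$ and $\psi(x^{\rm in})\le M$. As $\varepsilon\to0$,
$$N(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln(1/\rho(\kappa))}+O\big(\sqrt{\ln(1/\varepsilon)}\big).$$
Algorithm 3.1, steered as in Corollary 4.1(i), attains this bound. The length of its phase I exceeds the least number of evaluations that guarantees a feasible point by at most a number depending only on $\kappa$.

(ii) For $\mathcal P(\mu,B)$ with $B$ sufficiently large, $N(\varepsilon)=(1+o(1))\ln(1/\varepsilon)/\ln(1/\rho(\kappa_\mu))$. Algorithm 5.1 attains this bound.

**Proof:** For (i), compare (4.6) and (4.9) with Theorem 6.1, taking $\mu^0=1$ and $R^2=2M/C$. In particular, by (6.2), feasibility cannot be guaranteed while $\rho^NM>\kappa\sigma$. For (ii), compare Theorems 5.1 and 6.1. ■

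**Remark 6.1:** The problems in Theorem 6.1 have interval index sets and data which are Lipschitz continuous on bounded sets, as required in [Pol.1]. Their dimension and their Lipschitz constants in $y$ grow with $N$. The theorem does not exclude faster convergence in a fixed dimension, under a fixed Lipschitz bound in $y$, or for a fixed finite number of smooth functions. ■

## 7. CONCLUSION

Under the hypotheses of Polak and He, the best dimension-free linear rate of a deterministic first order method is $\rho(\kappa)$. For large $\kappa$ this is about $1-\sqrt{2/\kappa}$, compared with about $1-2/\sqrt\kappa$ for a single smooth function. When $c$ and $C$ are known, the rate is attained without knowledge of the multipliers or the optimal value, and with every phase II evaluation made at a strictly feasible point.

We have not determined whether the factor $e^{O(\sqrt k)}$ in (4.9) can be replaced by a constant, nor whether the rate in Theorem 5.1 can be attained with feasible evaluations only. The results are theoretical, and we have made no numerical tests.
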